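\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\aDT}{\alpha_{\rm DT}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Basis Pursuit with a Linear Number of Measurements\\
(or: How to Beat the Donoho--Tanner Threshold)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asymptotic theory of convex estimators covers rotationally invariant matrices with arbitrary spectrum. For all of these matrices, $\ell_1$ minimization needs about $2k\log(N/k)$ noiseless measurements to recover a vector with $k\ll N$ nonzero entries. We ask what the limit is when the matrix may be chosen freely, and show that the logarithm disappears. We construct a Gaussian matrix with hierarchically correlated columns for which ordinary basis pursuit recovers any given $k$-sparse vector from $512k$ measurements, whatever the value of $N$. The support and the signs are arbitrary, and the probability of success exceeds $0.9$ and tends to one with $k$. More generally, basis pursuit attains noise sensitivity $\kappa$ with $O(k+k\log(N/k)/\log\kappa)$ measurements. Up to a constant factor, no matrix and no decoder can do better. We determine, up to universal constants, the best $\ell_1$ phase transition over all matrices. Finally, an exact computation shows that the Donoho--Tanner threshold is already beaten at $2.4\%$ sparsity, by correlating the columns in pairs.
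\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

The error of a convex estimator depends on the matrix through which the signal is observed. Gerbelot, Abbara and Krzakala \cite{GAK} described this dependence for rotationally invariant matrices, by proving Kabashima's replica formula \cite{Kab} under suitable assumptions. In their experiments, row-orthogonal matrices do better than i.i.d.\ Gaussian ones. They proposed to go on and find the limits of sparse recovery for different kinds of measurement matrices. We study this question for the linear model, with no restriction on the matrix.

The problem is the following. A vector $x_0\in\R^N$, which is $k$-sparse or nearly so, is observed through
\begin{equation}
y=Fx_0+w,\qquad F\in\R^{M\times N},\qquad \|w\|\le\eta ,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. It is estimated by basis pursuit or by the LASSO:
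\begin{align}
\hat x&\in\argmin\{\|x\|_1:\ \|y-Fx\|\le\eta\},\label{BP}\\
\hat x&\in\argmin\Big\{\tfrac12\|y-Fx\|^2+\frac{\eta}{\sqrt k}\|x\|_1\Big\}.\label{lasso}
\end{align}
We keep these estimators fixed and optimize $F$. In the proportional regime we write $\alpha=M/N$ and $\rho=k/N$.

Without noise, the success of \eqref{BP} depends only on the kernel of $F$. All full-rank rotationally invariant matrices therefore share one threshold, that of Donoho and Tanner, and $\aDT(\rho)\sim2\rho\log(1/\rho)$ as $\rho\to0$. The same threshold appears for many other ensembles. Counting unknowns only requires $\alpha\ge\rho$, and the logarithmic gap is commonly viewed as the price of convex relaxation. We show that a suitable matrix removes it.

\subsection{Main contributions}
\begin{itemize}
\item We construct a random matrix for which basis pursuit recovers each $k$-sparse vector from $512k$ measurements, for every $N$ (Theorem \ref{main}). The decoder uses no weights and no information on the support or the signs.
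\item We show that basis pursuit attains, up to a constant factor, the best trade-off between the number of measurements and the sensitivity to noise. The comparison is with all matrices and all decoders, efficient or not (Corollary \ref{trade}).
\item We prove that the best $\ell_1$ threshold over all matrices, $\alpha^*(\rho)$, satisfies $\alpha^*/(1-\alpha^*)\asymp\rho/(1-\rho)^2$ on the whole interval $(0,1)$. As $\rho\to0$, it exceeds the counting bound by a factor between $2$ and $512$ (Theorem \ref{phase}).
\item We compute the effect of weak correlations between pairs of columns. They lower the threshold below $\aDT(\rho)$ for every $\rho\le0.024$ (Theorem \ref{pairs}).
\end{itemize}

\subsection{Related work}

The threshold $\aDT$ was found in \cite{Don,DT09}. It was rederived by the replica method in \cite{KWT} and by Gaussian geometry in \cite{Sto,ALMT}. It is universal among large classes of matrices with independent entries \cite{BLM,OT}, and it is observed numerically for many deterministic frames \cite{Mon}. Dudeja, Sen and Lu \cite{DSL} proved spectral universality of regularized least squares for nearly deterministic matrices. The effect of the spectrum in the presence of noise or nonlinearity is studied in \cite{TH,GAK,MXM}. Barriers for convex penalties are established in \cite{CM} for Gaussian designs, and studied by Tan, Yang and Rush \cite{TYR} for right-rotationally invariant ones. Our matrices lie outside all these classes.

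It is well known that $O(k)$ measurements suffice if one changes the decoder. Examples are Prony's method, peeling algorithms \cite{SHO}, and message passing on spatially coupled matrices \cite{KMSSZ,DJM}.

For basis pursuit itself, the logarithm is necessary if one matrix must recover \emph{all} $k$-sparse vectors \cite{LN,FPRU}. It is also necessary, for any decoder, if one asks for a constant approximation factor on compressible vectors \cite{DIPW}. Neither bound applies to exact recovery of a given vector, which is the event described by $\aDT$.

Two special cases without the logarithm are known. Nonnegative vectors can be recovered from $2k+1$ measurements by using cyclic polytopes \cite{DT05}. Vectors with well separated support can be recovered from a number of Fourier coefficients inversely proportional to the separation \cite{CFG}. After a random permutation of the columns, the second result handles arbitrary supports with $O(k^2)$ measurements. In the language of polytopes, Barvinok, Lee and Novik \cite{BLN} obtained a bound that is independent of $N$ but exponential in $k$. To our knowledge, the best earlier bound for arbitrary supports and signs was $O(\min\{k^2,k\log(eN/k)\})$.

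Our proof uses Gordon's inequality \cite{Gor} and the estimation of Gaussian widths by duality \cite{Sto,CRPW}. This method was applied to coherent dictionaries in \cite{MBKW}. Dual certificates with a smooth peak at each nonzero entry come from super-resolution \cite{CFG}, and isolating entries by random hashing is standard in sketching. Thresholds for correlated Gaussian matrices are studied in \cite{TK,Hua}, and it is known that correlations can improve the prediction error of the LASSO \cite{vdGL}. The new ingredient here is a multiscale design that is smooth enough for peaks to be cheap, yet rough enough to separate colliding entries at bounded average cost.

\section{Background on dual certificates}

\subsection{Link with Gaussian widths}

A \emph{signed support} is a pair $(S,s)$ with $S\subset[N]$, $|S|=k$ and $s\in\{\pm1\}^S$. We associate with it
\begin{equation}
K=\{u\in\R^N: u_S=s,\ \|u\|_\infty\le1\},\qquad
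L(h)=\max_{u\in K}\langle u,h\rangle=\langle s,h_S\rangle+\|h_{S^c}\|_1 .
\end{equation}
If $x_0$ has this signed support, $L$ is the directional derivative of the $\ell_1$ norm at $x_0$. So $x_0$ is the unique solution of \eqref{BP} with $\eta=0$ if and only if $L(h)>0$ for all nonzero $h\in\ker F$. We then say that $F$ \emph{recovers} $(S,s)$.

Our matrices have the form $G\Phi$ with $G$ Gaussian. The following standard lemma reduces their analysis to a construction: one must move a Gaussian vector as little as possible to make it a dual certificate.

\begin{lemma}\label{gordon}
Let $\Phi\in\R^{n\times N}$ be injective, and let $G\in\R^{M\times n}$ and $g\in\R^n$ have i.i.d.\ standard normal entries. Let $\lambda>0$, and let $\zeta=\zeta(g)$ satisfy $\Phi^\top\zeta\in\lambda K$. Fix $b,t\ge0$. With probability at least $1-e^{-t^2/2}$, every $h$ with $L(h)\le b\|\Phi h\|$ satisfies
\[
\|G\Phi h\|\ge\big(\sqrt{M-1}-\E\|g-\zeta\|-\lambda b-t\big)\|\Phi h\| .
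\]
\end{lemma}

\begin{proof}
Gordon's theorem \cite{Gor} states that, for a closed subset $T$ of the unit sphere,
\[
\min_{v\in T}\|Gv\|\ge\sqrt{M-1}-\E\max_{v\in T}\langle g,v\rangle-t
\]
with probability at least $1-e^{-t^2/2}$. Take $T=\{\Phi h:\|\Phi h\|=1,\ L(h)\le b\}$. On this set,
$\langle g,\Phi h\rangle=\langle g-\zeta,\Phi h\rangle+\langle\Phi^\top\zeta,h\rangle\le\|g-\zeta\|+\lambda b$.
\end{proof}

\subsection{Rotationally invariant matrices and their threshold}

Let $\xi$ be a standard normal variable, and set
\begin{equation}\label{DT}
\aDT(\rho)=\min_{\lambda>0}\Big\{\rho(1+\lambda^2)+(1-\rho)\,\E(|\xi|-\lambda)_+^2\Big\}.
\end{equation}
Suppose that $\ker F$ is a uniformly random subspace of codimension $M$. Then a given signed support is recovered with probability tending to one if $\alpha>\aDT(\rho)$, and to zero if $\alpha<\aDT(\rho)$ \cite{Don,ALMT}.

The positive half is Lemma \ref{gordon} with $\Phi=I$, and it shows where the logarithm comes from. Each of the $N-k$ independent coordinates outside the support must be brought into $[-\lambda,\lambda]$. This is affordable only if $\lambda^2\approx2\log(N/k)$, and each coordinate of the support then costs $\lambda^2$.

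\section{Main result}

We start by defining the matrices.

\begin{definition}[Hierarchical design]\label{design}
Fix integers $1\le k\le N$ and $d\ge32$, and put
\[
B=4^d,\qquad\theta=\tfrac1{32},\qquad a=\tfrac{\theta^2}{16}=2^{-14}.
\]
\begin{enumerate}
\item[(a)] \emph{Alphabet.} Let $\mathcal C$ consist of $B$ points in the ball of radius $1/2$ of $\R^d$, at mutual distances at least $1/8$. Such a set exists, because a maximal $1/8$-separated set is a $1/8$-net and so has at least $4^d$ points.
\item[(b)] \emph{Forest.} Take $2Bk$ complete $B$-ary trees of depth $J$, where $J\ge0$ is the least integer with $2kB^{J+1}\ge N$. A leaf $\ell$ is given by its tree and a word $(c_1,\dots,c_J)\in\mathcal C^J$. Its ancestor at level $j$ is denoted $\ell|_j$, the roots being at level $0$. Its position within that ancestor is
\[
t_j(\ell)=\sum_{r=j+1}^J\theta^{\,r-j-1}c_r\in\R^d,\qquad \|t_j(\ell)\|\le\tfrac{16}{31}<0.52 .
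\]
\item[(c)] \emph{Features.} Let $\psi(t)=(t,\sqrt{1-\|t\|^2})$, a unit vector of $\R^{d+1}$. Attach a block of $d+1$ coordinates to every node. The feature vector $\Phi_\ell$ of a leaf equals $a^j\psi(t_j(\ell))$ on the block of $\ell|_j$, for $0\le j\le J$, and vanishes on all other blocks. Its norm is $Z=(\sum_{j\le J}a^{2j})^{1/2}\le1.001$.
\item[(d)] \emph{Matrix.} Draw a uniformly random injection $\iota$ of $[N]$ into the leaves, and let $\Phi$ have columns $\Phi_{\iota(1)},\dots,\Phi_{\iota(N)}$. Let $G$ be an independent standard Gaussian matrix with $M$ rows, and set
\[
F=\frac{G\Phi}{Z\sqrt M}.
\]
\end{enumerate}
\end{definition}

Given $\iota$, the rows of $F$ are i.i.d.\ Gaussian. Each column has the usual law $\mathcal N(0,I_M/M)$, so only the correlations between columns have changed. The construction does not depend on $x_0$.

\begin{theorem}[Recovery without the logarithm]\label{main}
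Let $F$ be as in Definition \ref{design}, with $M\ge16dk$. Fix $x_0\in\R^N$, and let $S$ index $k$ of its largest entries in absolute value. With probability at least
\[
1-e^{-M/200}-\min\{10^{-9},2/k\}\ >\ 0.9,
\]
the following holds for all $\eta\ge0$ and all $w$ with $\|w\|\le\eta$. Every solution of \eqref{BP} satisfies
\begin{equation}\label{error}
\|\hat x-x_0\|\le60\Big(\frac Nk\Big)^{7/d}\max\Big\{\eta,\frac{\|x_{0,S^c}\|_1}{\sqrt k}\Big\}.
\end{equation}
For $\eta>0$, every solution of \eqref{lasso} satisfies the same bound with $2000$ in place of $60$.

In particular, with $d=32$, basis pursuit recovers a given $k$-sparse vector exactly from $512k$ noiseless measurements, for every $N$.
\end{theorem}

Exact recovery depends only on $\ker F$, so the last statement also holds for a row-orthogonal matrix, or for one with any prescribed nonzero singular values. The gain comes entirely from the right singular vectors.

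The factor $(N/k)^{7/d}$ is of the right form. Say that a random matrix $F$ and a decoder $\hat x(y,F,\eta)$ have \emph{sensitivity} $\kappa$ if two conditions hold:
\begin{itemize}
\item every column of $F$ has expected squared norm at most one;
\item $\Pb(\|\hat x-x_0\|\le\kappa\eta)\ge0.9$ for each $k$-sparse $x_0$, each $\eta>0$ and each $w$ with $\|w\|\le\eta$.
\end{itemize}
Let $M_{\rm any}(k,N,\kappa)$ be the least number of rows for which such a pair exists. Let $M_{\ell_1}(k,N,\kappa)$ be the same quantity when the decoder must be \eqref{BP}.

\begin{corollary}[Basis pursuit is order-optimal among all decoders]\label{trade}
There are universal constants $c_0,C_0>0$ such that, for all $1\le k\le N$ and $\kappa\ge120$,
\[
c_0\,k\Big(1+\frac{\log(N/k)}{\log\kappa}\Big)\le M_{\rm any}(k,N,\kappa)\le M_{\ell_1}(k,N,\kappa)\le C_0\,k\Big(1+\frac{\log(N/k)}{\log\kappa}\Big).
\]
\end{corollary}

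The lower bound is a standard information-theoretic argument (compare \cite{Wai}). What is new is that basis pursuit meets it. With a rotationally invariant matrix, basis pursuit needs order $k\log(N/k)$ measurements however large $\kappa$ is. The proof is in Appendix \ref{app:trade}.

We now turn to the proportional regime. Call $\alpha\le1$ \emph{achievable} if there are deterministic matrices with at most $\alpha N$ rows that recover a fraction $1-o(1)$ of the signed supports of size $\lfloor\rho N\rfloor$, as $N\to\infty$. Let $\alpha^*(\rho)$ be the infimum of the achievable values.

\begin{theorem}[The $\ell_1$ threshold over all matrices]\label{phase}
For every $\rho\in(0,1)$,
\[
\max\Big\{\frac{2\rho}{1+\rho},\ \frac{\rho}{\rho+(1-\rho)^2}\Big\}\le\alpha^*(\rho)\le\min\{512\rho,\ \aDT(\rho)\}.
\]
Consequently $\alpha^*(\rho)/\aDT(\rho)\to0$ as $\rho\to0$, and
\[
\frac{\rho}{(1-\rho)^2}\le\frac{\alpha^*(\rho)}{1-\alpha^*(\rho)}\le1700\,\frac{\rho}{(1-\rho)^2}.
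\]
\end{theorem}

Thus no matrix brings basis pursuit to the counting bound $\alpha=\rho$, but the loss is bounded by a constant factor. The proof is in Appendix \ref{app:phase}.

\section{An exactly solvable example}

\subsection{Columns correlated in pairs}

The constant $512$ is not optimized, and $512\rho$ is below $\aDT(\rho)$ only for extremely small $\rho$. A much simpler ensemble shows that the Donoho--Tanner threshold stops being optimal at moderate sparsity.

For $|c|<1$, let $\Sigma_c=\left(\begin{smallmatrix}1&c\\c&1\end{smallmatrix}\right)$. Let $F^{(c)}$ have i.i.d.\ centered Gaussian rows whose covariance is block diagonal with blocks $\Sigma_c$. If $N$ is odd, the last column is independent of the others.

\begin{theorem}[Pair correlations]\label{pairs}
Fix $\rho\in(0,1)$, write $\aDT=\aDT(\rho)$, and let $\lambda_*$ be the minimizer in \eqref{DT}. Let $\alpha_c$ be given by \eqref{R} below. If $M/N\to\alpha>\alpha_c$, then $F^{(c)}$ recovers a uniformly random signed support of size $\lfloor\rho N\rfloor$ with probability tending to one. As $c\to0$,
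\begin{equation}\label{quartic}
\alpha_c=\aDT+\frac{\lambda_*^2\aDT^2}{12}\Big(3(1-\aDT)-\lambda_*^2\Big)c^4+O(c^6).
\end{equation}
The coefficient of $c^4$ is negative for every $\rho\le0.024$. Hence $\alpha^*(\rho)<\aDT(\rho)$ in that range.
\end{theorem}

The proof is in Appendix \ref{app:pairs}. The signs are symmetric and the support is uniform, so the gain does not come from matching the matrix to a structure in the signal.

\subsection{Discussion}

There is no term of order $c^2$ in \eqref{quartic}. This may help explain why moderate correlations barely move the threshold in experiments. Numerically, the quartic coefficient changes sign near $\rho=0.027$, where $\aDT\approx0.13$.

Two questions remain open. We do not know whether $\alpha^*=\aDT$ for large $\rho$. We also do not determine the sharp behaviour of $\alpha^*(\rho)/\rho$ as $\rho\to0$, beyond the bounds $2$ and $512$.

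\section{Proof of Theorem \ref{main}}

Fix a signed support $(S,s)$. We call the $k$ leaves in $\iota(S)$ \emph{spikes}. For a spike $\sigma$, let $j(\sigma)$ be the least level at which its ancestor lies above no other spike. Put
\begin{equation}
W=\sum_{\sigma}a^{-2j(\sigma)}\ \ge k .
\end{equation}
The proof has three steps:
\begin{enumerate}
\item[(i)] show that spikes are isolated early, so that $W$ is close to $k$;
\item[(ii)] turn a Gaussian vector into a certificate at a squared distance of order $dW$;
\item[(iii)] apply Lemma \ref{gordon} and deduce the error bounds.
\end{enumerate}

The first two steps pull the parameter $a$ in opposite directions. Step (ii) needs $a$ to be smaller than $\theta^2$, so that the deep levels add up to a function with bounded second derivative. Step (i) needs $a^2B$ to be large, so that deep collisions are rarer than they are costly. Both can hold only if $B>\theta^{-4}$, that is, if the positions of the leaves form a set of dimension greater than four. This is why they are placed in $\R^d$ and not on a line.

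\begin{lemma}[Collisions]\label{collisions}
We have $\Pb(W>1.1k)\le\min\{10^{-9},2/k\}$.
\end{lemma}
\begin{proof}See Appendix \ref{app:collisions}.\end{proof}

\begin{lemma}[Certificate]\label{certificate}
Let $\lambda=3\sqrt d$. For every injection $\iota$, there is a continuous map $g\mapsto\zeta(g)$ with $\Phi^\top\zeta(g)\in\lambda K$ and
\[
\E\|g-\zeta(g)\|\le3.2\sqrt{dW},\qquad\|\zeta(0)\|=\lambda\sqrt W .
\]
\end{lemma}
\begin{proof}See Section \ref{sec:certificate}.\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $s$ be the signs of $x_0$ on $S$, chosen arbitrarily at zero entries. Condition on an injection with $W\le1.1k$. Apply Lemma \ref{gordon} with $b=\sqrt k/30$ and $t=\sqrt M/10$. Since $M\ge16dk\ge512$,
\[
\E\|g-\zeta\|+\lambda b\le(3.2\sqrt{1.1}+0.1)\sqrt{dk}\le0.865\sqrt M,\qquad\sqrt{M-1}\ge0.999\sqrt M .
\]
The factor in Lemma \ref{gordon} is thus at least $0.034\sqrt M\ge Z\sqrt M/30$. With the probability stated in the theorem, we obtain
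\begin{equation}\label{key}
\|\Phi h\|\le30\max\big\{\|Fh\|,\ L(h)/\sqrt k\big\}\qquad\text{for all }h\in\R^N .
\end{equation}

The blocks at level $J$ give $\|\Phi h\|\ge a^J\|h\|$. The minimality of $J$ gives $B^J\le N/k$, and $a^{-1}=B^{7/d}$. Therefore
\begin{equation}\label{cond}
\|h\|\le(N/k)^{7/d}\,\|\Phi h\| .
\end{equation}

Put $h=\hat x-x_0$, and let $\Delta$ be the maximum in \eqref{error}. The triangle inequality gives
\begin{equation}\label{tri}
\|\hat x\|_1-\|x_0\|_1\ge L(h)-2\|x_{0,S^c}\|_1\ge L(h)-2\sqrt k\,\Delta .
\end{equation}
For \eqref{BP}, the vector $x_0$ is feasible. Hence $L(h)\le2\sqrt k\Delta$ and $\|Fh\|\le2\eta$. Now \eqref{key} and \eqref{cond} give \eqref{error}.

For \eqref{lasso}, comparing the objective at $\hat x$ and at $x_0$ and using \eqref{tri} yields
\begin{equation}\label{basic}
\tfrac12\|Fh\|^2-\eta\|Fh\|+\eta L(h)/\sqrt k\le2\eta\Delta .
\end{equation}
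In particular $L(h)/\sqrt k\le2.5\Delta$. By \eqref{key}, either $\|\Phi h\|\le75\Delta$ or $\|\Phi h\|\le30\|Fh\|$. In the second case,
\[
L(h)\ge\langle\zeta(0),\Phi h\rangle/\lambda\ge-\sqrt W\|\Phi h\|\ge-32\sqrt k\,\|Fh\| .
\]
Then \eqref{basic} gives $\frac12\|Fh\|^2\le33\Delta\|Fh\|+2\Delta^2$, so $\|Fh\|\le66.1\Delta$. In both cases $\|\Phi h\|\le2000\Delta$, and \eqref{cond} concludes the proof.
\end{proof}

\section{Construction of the dual certificate}\label{sec:certificate}

In this section we prove Lemma \ref{certificate}. Write $g=(g_v)$ and $\zeta=(\zeta_v)$, with one block in $\R^{d+1}$ for each node $v$. The vector $\zeta$ defines a function on the leaves,
\[
u(\ell)=\langle\zeta,\Phi_\ell\rangle=\sum_{j=0}^Ja^j\big\langle\zeta_{\ell|_j},\psi(t_j(\ell))\big\rangle .
\]
We need $|u|\le\lambda$ everywhere, and $u(\sigma)=\lambda s_\sigma$ at each spike $\sigma$, where $s_\sigma$ is its sign.

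There are three kinds of nodes.
\begin{itemize}
\item A node is \emph{crowded} if it lies above at least two spikes. There we set $\zeta_v=0$.
\item The \emph{home} of a spike $\sigma$ is the node $\sigma|_{j(\sigma)}$. Its block is chosen in Section \ref{sec:peak}.
\item All other nodes are \emph{free}. At a free node of level $j$, we let $\zeta_v$ be the projection of $g_v$ on the centered ball of radius $0.95\,\lambda2^j$.
\end{itemize}
All strict ancestors of a home are crowded, and all its strict descendants are free. If a leaf $\ell$ has no home on its path, then
\[
|u(\ell)|\le0.95\,\lambda\sum_{j\ge0}(2a)^j<\lambda .
\]
It remains to treat the leaves under each home. These sets of leaves are disjoint.

\subsection{Smoothness of the deep levels}

Fix a spike $\sigma$ and write $j=j(\sigma)$. For a leaf $\ell$ under its home, the free nodes contribute
\[
\nu(\ell)=\sum_{i=1}^{J-j}a^{j+i}\big\langle\zeta_{\ell|_{j+i}},\psi(t_{j+i}(\ell))\big\rangle .
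\]
The next lemma says that $\nu$ has a Taylor expansion at $\sigma$, with constants that do not depend on the depth.

\begin{lemma}\label{smooth}
We have $|\nu(\sigma)|\le\lambda/8000$. There is a vector $p\in\R^d$, depending linearly on the blocks strictly below the home, such that $\|p\|\le\lambda/200$ and
\[
|\nu(\ell)-\nu(\sigma)-\langle p,\tau\rangle|\le\frac\lambda7\|\tau\|^2,\qquad\tau=t_j(\ell)-t_j(\sigma),
\]
for every leaf $\ell$ under the home.
\end{lemma}

\begin{proof}
On the ball $\|t\|\le0.52$, the Jacobian of $\psi$ has norm $(1-\|t\|^2)^{-1/2}\le1.2$. The Hessian of its last coordinate has norm $(1-\|t\|^2)^{-3/2}\le2$. Hence, on this ball,
\begin{equation}\label{taylor}
\|\psi(t')-\psi(t)-D\psi(t)(t'-t)\|\le\|t'-t\|^2 .
\end{equation}
A free block at level $j+i$ satisfies $\|a^{j+i}\zeta_v\|\le\lambda(2a)^i=\lambda(\theta^2/8)^i$. Summing over $i\ge1$ gives the bound on $\nu(\sigma)$. Define
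\[
p=\sum_{i=1}^{J-j}a^{j+i}\theta^{-i}\,D\psi(t_{j+i}(\sigma))^\top\zeta_{\sigma|_{j+i}} .
\]
Then $\|p\|\le1.2\lambda\sum_{i\ge1}(\theta/8)^i\le\lambda/200$.

Let $e_i$ be the contribution of level $j+i$ to $\nu(\ell)-\nu(\sigma)-\langle p,\tau\rangle$, and put $X_i=\theta^{-i}\|\tau\|$. We claim that
\begin{equation}\label{term}
|e_i|\le\lambda(\theta^2/8)^iX_i^2=\lambda\,8^{-i}\|\tau\|^2 .
\end{equation}

Suppose first that $\ell$ and $\sigma$ have the same ancestor at level $j+i$. Then $t_{j+i}(\ell)-t_{j+i}(\sigma)=\theta^{-i}\tau$, and \eqref{term} follows from \eqref{taylor}.

Otherwise, their words first differ at some position $r$ with $j<r\le j+i$. The separation of $\mathcal C$ gives
\[
\|\tau\|\ge\theta^{\,r-j-1}\Big(\frac18-\frac{\theta}{1-\theta}\Big)\ge2.9\,\theta^{\,i},
\]
so $X_i\ge2.9$. Bounding the three terms of $e_i$ separately gives $|e_i|\le\lambda(\theta^2/8)^i(2+1.2X_i)$. Since $2+1.2X\le X^2$ for $X\ge2.9$, this again gives \eqref{term}.

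Summing \eqref{term} over $i\ge1$ proves the lemma.
\end{proof}

\subsection{One peak for each spike}\label{sec:peak}

Write $t_\sigma=t_j(\sigma)$. At the home $v$ of $\sigma$, we set
\begin{equation}\label{home}
\zeta_v=a^{-j}\big(s_\sigma\Lambda\,\psi(t_\sigma)-(p,0)\big),\qquad
\Lambda=\lambda-s_\sigma\big(\nu(\sigma)-\langle p,t_\sigma\rangle\big).
\end{equation}
The first term creates a peak at $\sigma$. The second cancels the slope of all the deeper levels at once. Lemma \ref{smooth} gives
\begin{equation}\label{size}
|\Lambda-\lambda|\le0.003\lambda,\qquad\|\zeta_v\|\le1.01\,\lambda a^{-j}.
\end{equation}

Let $\ell$ be a leaf under $v$, and put $\delta=\|\psi(t_j(\ell))-\psi(t_\sigma)\|$. We have $\|\tau\|\le\delta$. Also $\delta^2\le2$, because two values of $\psi$ on the ball of radius $0.52$ have positive inner product. The ancestors of $v$ contribute nothing to $u(\ell)$, and $\langle\psi(t_\sigma),\psi(t_j(\ell))\rangle=1-\delta^2/2$. Therefore
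\[
s_\sigma u(\ell)=\lambda-\frac\Lambda2\delta^2+s_\sigma\big(\nu(\ell)-\nu(\sigma)-\langle p,\tau\rangle\big).
\]
By Lemma \ref{smooth} and \eqref{size},
\[
\lambda(1-0.65\,\delta^2)\le s_\sigma u(\ell)\le\lambda(1-0.35\,\delta^2).
\]
Thus $u(\sigma)=\lambda s_\sigma$ and $|u(\ell)|\le\lambda$. We have proved that $\Phi^\top\zeta\in\lambda K$.

When $g=0$, all free blocks vanish, so $p=0$ and $\Lambda=\lambda$. Hence $\|\zeta(0)\|=\lambda\sqrt W$.

\subsection{Cost of the construction}

\emph{Free nodes.} Gaussian concentration gives $\Pb(\|g_v\|>\sqrt{d+1}+x)\le e^{-x^2/2}$ for $x\ge0$. Integrating,
\[
\E\big(\|g_v\|-\sqrt{d+1}-x\big)_+^2\le2e^{-x^2/2}.
\]
At level $j$ we take $x=2.85\sqrt d\,2^j-\sqrt{d+1}\ge1.83\sqrt d\,2^j$, so that $x^2/2\ge1.67\,d(j+1)$. This level has $2kB^{j+1}\le2ke^{1.39d(j+1)}$ nodes. The free nodes therefore contribute at most
\[
4k\sum_{j\ge0}e^{-0.28d(j+1)}\le k/1000
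\]
to $\E\|g-\zeta\|^2$.

\emph{Crowded nodes.} Each is a strict ancestor of a home, so there are at most $\sum_\sigma j(\sigma)$ of them. Each contributes $d+1$.

\emph{Homes.} The block \eqref{home} depends only on blocks of $g$ strictly below $v$, so it is independent of $g_v$. By \eqref{size}, it contributes
\[
d+1+\E\|\zeta_v\|^2\le d+1+9.19\,d\,a^{-2j(\sigma)} .
\]

We add the three contributions, using $1+j\le a^{-2j}$, $k\le W$ and $d\ge32$:
\[
\E\|g-\zeta\|^2\le(10.19\,d+1.001)\,W\le3.2^2\,dW .
\]
This proves Lemma \ref{certificate}.\qed

\appendix

\section{Proof of Lemma \ref{collisions}: collisions between spikes}\label{app:collisions}

Reveal the spikes $\sigma_1,\dots,\sigma_k$ one at a time. Let $j_i$ be the least level at which the ancestor of $\sigma_i$ lies above no \emph{earlier} spike, and put $Y_i=a^{-2j_i}-1$.

A node of level $j$ with $n\ge2$ spikes below it contributes $n$ to $\#\{\sigma:j(\sigma)>j\}$ and $n-1$ to $\#\{i:j_i>j\}$. The first count is therefore at most twice the second. It follows that
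\[
W-k=\sum_{j\ge0}\big(a^{-2(j+1)}-a^{-2j}\big)\,\#\{\sigma:j(\sigma)>j\}\le2\sum_{i=1}^kY_i .
\]
Given the earlier spikes, $\sigma_i$ is uniform on the remaining leaves. Hence
\[
\Pb(j_i>j\mid\sigma_1,\dots,\sigma_{i-1})\le\frac{kB^{J-j}}{2kB^{J+1}-k}\le B^{-(j+1)} .
\]
Since $a^{-2}=2^{28}$ and $B\ge2^{64}$,
\[
\E[Y_i\mid\sigma_1,\dots,\sigma_{i-1}]\le\sum_{j\ge1}2^{-36j}\le2^{-35},\qquad
\E Y_i^2\le\sum_{j\ge1}2^{-8j}=\frac1{255}.
\]

The event $W>1.1k$ implies $\sum_iY_i>k/20$. By Markov's inequality, its probability is at most $20\cdot2^{-35}<10^{-9}$. The conditionally centered variables $Y_i$ are orthogonal, so Chebyshev's inequality also bounds it by $(k/255)/(0.049k)^2<2/k$.\qed

\section{Proof of Corollary \ref{trade}: the trade-off with noise}\label{app:trade}

\emph{Upper bound.} Apply Theorem \ref{main} with $d=\max\{32,\lceil7\log(N/k)/\log(\kappa/60)\rceil\}$. For $\kappa\ge120$ we have $\log(\kappa/60)\ge\frac17\log\kappa$, which gives the stated bound.

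\emph{Lower bound.} Consider any matrix and decoder with sensitivity $\kappa$. We first show that $M\ge k$. Otherwise, take $w=0$ and $x_0$ standard Gaussian on a fixed support of size $k$. Given $(F,y)$, the vector $x_0$ still has a standard normal component in some direction. The probability of success then tends to zero with $\eta$, a contradiction.

Next let $q=\lfloor N/k\rfloor$, and form $k$ disjoint groups of $q$ coordinates. In each group, independently, place one entry $\pm k^{-1/2}$ with uniform position and sign. Each group thus carries one of $2q$ symbols, and $\E\|Fx_0\|^2\le1$. Take $\eta=1/(5\kappa)$ and an independent noise $w\sim\mathcal N(0,\frac{\eta^2}{10M}I)$. The capacity of the Gaussian channel and Jensen's inequality give
\[
I(x_0;y\mid F)\le\frac M2\log(1+250\kappa^2).
\]

By Markov's inequality $\Pb(\|w\|>\eta)\le0.1$, so $\|\hat x-x_0\|^2\le1/25$ with probability at least $0.8$. Round each group of $\hat x$ to the nearest symbol. A wrong symbol requires a squared error of at least $1/(2k)$ in its group. The expected fraction of wrong symbols is therefore at most $0.2+0.08=0.28$.

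Let $H_2$ be the binary entropy, so that $H_2(0.28)<0.6$ in nats. The symbols are independent, and Fano's inequality gives
\[
I(x_0;y\mid F)\ge k\big(\log2q-H_2(0.28)-0.28\log(2q-1)\big)\ge\frac k8\log2q\ge\frac k8\log\frac Nk .
\]
Since $1+250\kappa^2\le\kappa^4$, we get $M\ge k\log(N/k)/(16\log\kappa)$. Together with $M\ge k$, this proves the lower bound.\qed

\section{Proof of Theorem \ref{phase}: the threshold over all matrices}\label{app:phase}

\subsection{Upper bounds}

Average Theorem \ref{main}, with $d=32$, over the signed supports. Some realization of $F$ with $512k$ rows then recovers a fraction $1-o(1)$ of them, so $\alpha^*\le512\rho$. The same argument with an i.i.d.\ Gaussian matrix gives $\alpha^*\le\aDT$.

Bounding $(|\xi|-\lambda)_+^2$ by $(|\xi|-\lambda)^2$ in \eqref{DT} gives $\aDT\le1-\frac2\pi(1-\rho)^2$. We use this when $\rho>1/1024$, and $\alpha^*\le512\rho$ otherwise. In both cases $\alpha^*/(1-\alpha^*)\le1700\rho/(1-\rho)^2$.

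\subsection{A lower bound from cyclic polytopes}

Let $M<N$, and let $F_i$ be the columns of $F$. The matrix recovers $(S,s)$ if and only if $F_S$ is injective and some $z$ satisfies $(F^\top z)_S=s$ and $\|(F^\top z)_{S^c}\|_\infty<1$ \cite[Chapter 4]{FR}. These conditions are open in $F$. After a small perturbation, we may therefore assume that
\[
P_e=\operatorname{conv}\{e_iF_i:i\in[N]\}
\]
has dimension $M$ for every $e\in\{\pm1\}^N$.

If $(S,e_S)$ is recovered, the hyperplane $\langle z,\cdot\rangle=1$ cuts out a face of $P_e$ of dimension $k-1$. This face contains exactly the points indexed by $S$, so distinct sets give distinct faces. McMullen's upper bound theorem \cite{McM} states that an $M$-dimensional polytope with at most $N$ vertices has, in each dimension, at most as many faces as the cyclic polytope $\operatorname{conv}\{(i,i^2,\dots,i^M):i\in[N]\}$. Averaging over $e$, the fraction of recovered signed supports is at most the probability that a uniform $k$-subset $S$ is the vertex set of a face of the cyclic polytope.

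For such a set $S$, some polynomial of degree at most $M$ vanishes on $S$ and is positive on $[N]\setminus S$. Consider a maximal run of consecutive elements of $S$ that has odd length and contains neither $1$ nor $N$. Between its two neighbours, the polynomial has an even number of roots counted with multiplicity. Each such run therefore forces an extra root, and $M$ is at least $k$ plus the number of these runs.

For fixed $l$, the number of maximal runs of length $l$, divided by $N$, converges in probability to $(1-\rho)^2\rho^l$. So the fraction of recovered signed supports tends to zero unless
\[
\alpha\ge\rho+(1-\rho)^2\sum_{l\text{ odd}}\rho^l=\frac{2\rho}{1+\rho}.
\]

\subsection{A lower bound from the kernel}

Let $\alpha<1$ be achievable, and let $P$ be the orthogonal projector on $\ker F$. Its rank is $\beta N$ with $\beta\ge1-\alpha$. Draw $(S,s)$ uniformly, extend $s$ by zero, and put $h=-Ps$. Then
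\[
L(h)=-s^\top Ps+\|(Ps)_{S^c}\|_1\ge-k,
\]
and $L(h)\ge0$ whenever $(S,s)$ is recovered. Hence $\E L(h)\ge-o(N)$.

We have $\E\,s^\top Ps=k\beta$. Using $\sum_jP_{ij}^2=P_{ii}$, we also have
\[
\E\|(Ps)_{S^c}\|^2=\frac{k(N-k)}{N(N-1)}\sum_i(P_{ii}-P_{ii}^2)\le\frac{k(N-k)}{N-1}\,\beta(1-\beta).
\]
The Cauchy--Schwarz inequality now gives $\rho\beta\le(1-\rho)\sqrt{\rho\beta(1-\beta)}+o(1)$. Since $\beta\ge1-\alpha>0$, it follows that $\rho(1-\alpha)\le(1-\rho)^2\alpha$. This is the remaining lower bound.\qed

\section{Proof of Theorem \ref{pairs}: columns correlated in pairs}\label{app:pairs}

\subsection{Reduction to two dimensions}

Let $I_1,I_2$ be independent random intervals, equal to $\{1\}$, $\{-1\}$ or $[-1,1]$ with probabilities $\rho/2$, $\rho/2$ and $1-\rho$. Let $z\sim\mathcal N(0,\Sigma_c)$ be independent of them, and define
\begin{equation}\label{R}
V=\min_{u\in I_1\times I_2}(z-\lambda u)^\top\Sigma_c^{-1}(z-\lambda u),\qquad
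R(\lambda,c)=\tfrac12\E V,\qquad\alpha_c=\inf_{\lambda>0}R(\lambda,c).
\end{equation}
In Lemma \ref{gordon}, take for $\Phi$ the square root of the covariance, and for $\zeta$ the projection of $g$ on $\lambda\Phi^{-1}K$. The squared distance splits over the pairs, and the frequencies of the nine types of pairs converge. Hence $\E_g\|g-\zeta\|^2/N\to R(\lambda,c)$ in probability. Taking $b=0$ and $t=N^{1/4}$ proves recovery for $\alpha>\alpha_c$.

\subsection{An exact formula for the derivative}

By convex duality,
\[
V=\max_{x\in\R^2}\Big\{2\langle z,x\rangle-x^\top\Sigma_cx-2\lambda\max_{u\in I_1\times I_2}\langle u,x\rangle\Big\}.
\]
The maximizer $x$ is a Lipschitz, piecewise affine function of $z$. We have $\nabla_zV=2x$, and $\partial_cV=-2x_1x_2$ at fixed $z$. The derivative in $c$ of the density of $z$ equals its mixed derivative in $z_1,z_2$. Integrating by parts,
\[
\partial_cR=\E\Big[\frac{\partial x_1}{\partial z_2}-x_1x_2\Big].
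\]
The Jacobian of $x$ is symmetric, so the integrand vanishes almost everywhere on $\{x_1x_2=0\}$. Elsewhere $z=\Sigma_cx+\lambda u$ for some $u\in\{\pm1\}^2$, and $\partial x_1/\partial z_2=-c/(1-c^2)$.

A pair $(x_i,u_i)$ with $x_i\neq0$ satisfies the optimality condition if $I_i=\{u_i\}$, or if $I_i=[-1,1]$ and $u_ix_i>0$. This has probability $\omega(u_ix_i)/2$, where
\[
\omega(t)=\rho+2(1-\rho)\mathbf 1_{t>0}.
\]
For each $u$, change variables from $z$ to $t_i=u_ix_i$, and put $c'=cu_1u_2$. With $\varphi$ the standard normal density, the law of $z$ becomes
\[
\sqrt{1-c^2}\,\exp\Big(\frac{\lambda^2c'}{1+c'}-c't_1t_2\Big)\varphi(t_1+\lambda)\varphi(t_2+\lambda)\,dt_1dt_2 ,
\]
and the integrand becomes $-u_1u_2\big(t_1t_2+c'/(1-c^2)\big)$. Define
\[
\mu_j(\lambda)=\int t^j\omega(t)\varphi(t+\lambda)\,dt .
\]
Expanding $e^{-c't_1t_2}$ and summing over $u$, we obtain for $|c|<1$
\begin{equation}\label{H}
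\partial_cR=-\frac{H(c)-H(-c)}2,\qquad
H(c)=\sqrt{1-c^2}\;e^{\lambda^2c/(1+c)}\sum_{j\ge0}\frac{(-c)^j}{j!}\Big(\mu_{j+1}^2+\frac{c\,\mu_j^2}{1-c^2}\Big).
\end{equation}
Moreover $R(\lambda,0)=\mu_2(\lambda)$, which is the function minimized in \eqref{DT}. In particular $R$ is smooth, and even in $c$.

\subsection{Expansion}

For $j\ge1$, integration by parts gives
\[
\mu_{j+1}=j\mu_{j-1}-\lambda\mu_j,\qquad\partial_\lambda\mu_j=-j\mu_{j-1}.
\]
At $\lambda=\lambda_*$ we therefore have
\[
\mu_1=0,\qquad\mu_0=\mu_2=\aDT,\qquad\mu_3=-\lambda_*\aDT,\qquad\mu_4=(3+\lambda_*^2)\aDT .
\]
The sum in \eqref{H} equals
\[
\mu_1^2+(\mu_0^2-\mu_2^2)\,c+\Big(\frac{\mu_3^2}2-\mu_1^2\Big)c^2+\Big(\mu_0^2+\frac{\mu_2^2}2-\frac{\mu_4^2}6\Big)c^3+O(c^4),
\]
and the factor in front of it is $1+\lambda^2c+O(c^2)$. The coefficient of $c$ in $H$ is thus $\mu_0^2-\mu_2^2+\lambda^2\mu_1^2=2\lambda\mu_0\mu_1$. At $\lambda_*$ the first two coefficients of the sum vanish, and the coefficient of $c^3$ in $H$ is $\aDT^2\lambda_*^2(\lambda_*^2/3-1)$. Integrating in $c$,
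\[
R(\lambda,c)=\mu_2-\lambda\mu_0\mu_1c^2+R_4(\lambda)c^4+O(c^6),\qquad
R_4(\lambda_*)=\frac{\aDT^2\lambda_*^2(3-\lambda_*^2)}{12}.
\]

By its dual form, $R$ is convex in $\lambda$, and $\partial_\lambda^2\mu_2=2\mu_0>0$. The implicit function theorem shows that, for small $c$, the minimizer is $\lambda_*+\epsilon$ with $\epsilon=O(c^2)$. For such $\epsilon$,
\[
R(\lambda_*+\epsilon,c)=\aDT+\aDT\epsilon^2+\lambda_*\aDT^2\,\epsilon c^2+R_4(\lambda_*)c^4+O(c^6).
\]
The two terms in $\epsilon$ have minimum $-\lambda_*^2\aDT^3c^4/4$. This proves \eqref{quartic}.

\subsection{Sign of the coefficient}

Put $m(\lambda)=2\E(\xi-\lambda)_+$. The equations $\mu_1=0$ and $\mu_0=\aDT$ give
\[
\rho=\frac{m(\lambda_*)}{\lambda_*+m(\lambda_*)},\qquad\aDT=\frac{2\varphi(\lambda_*)}{\lambda_*+m(\lambda_*)} .
\]
Both are decreasing functions of $\lambda_*$. The first equals $0.0244\ldots$ at $\lambda_*=1.65$, and the second equals $0.1008\ldots$ at $\lambda_*=\sqrt3$.

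Let $\rho\le0.024$, so that $\lambda_*^2>1.65^2>2.72$. If $\lambda_*^2\ge3$, then clearly $\lambda_*^2>3(1-\aDT)$. Otherwise $\aDT>0.1$, and $3(1-\aDT)<2.7<\lambda_*^2$. In both cases the coefficient of $c^4$ is negative, so $\alpha_c<\aDT$ for small $c\ne0$. Averaging over the signed supports gives $\alpha^*\le\alpha_c$, which completes the proof.\qed

\end{document}
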